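# A Short Proof of Consistency for a Minimum-Entropy Estimator of Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

The centre of an unknown symmetric density $f$ can be estimated by minimizing a truncated leave-one-out kernel estimate of the entropy of the symmetrized residuals. Wolsztynski, Thierry and Pronzato [18] proved that this criterion converges in probability, uniformly on a compact parameter set, for bandwidths slightly smaller than $n^{-\alpha}$ with $\alpha<1/3$. We give a short proof by dominated convergence. A lower bound on the kernel estimate at the data points dominates the criterion for all parameter values at once, so that no rate of uniform convergence is needed. We assume that $f$ is positive and bounded, with bounded derivative and finite entropy, that the kernel is a continuous density of bounded variation with a first moment, and that the truncation keeps only observations where $f\ge n^{-\alpha}$. The convergence is then almost sure, for every $0<\alpha<1/2$. Under further smoothness, tail and tuning conditions, the same argument gives the theorem of [18] on second derivatives.

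**Keywords:** consistency, dominated convergence, entropy, kernel estimation, location, semi-parametric models

## 1 Minimum-entropy estimation of a centre of symmetry: problem statement

We observe
$$Y_i=\bar\theta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\varepsilon_i$ are i.i.d. with an unknown even density $f$. The parameter $\bar\theta$ is interior to a compact set $\Theta\subset\mathbb R$ of diameter $L$. Throughout, $\|\cdot\|$ is the supremum norm on $\mathbb R$, $V(\cdot)$ is total variation, and $\partial$ denotes differentiation in $\theta$.

Adaptive estimators of $\bar\theta$ are classically built by correcting a preliminary estimate [16, 1]. Pronzato and Thierry [11] proposed instead to minimize an estimate of the entropy of the residuals; see also [19]. The main theorem of [18] establishes the uniform convergence of such a criterion in model (1), and hence the consistency of its minimizer. Our purpose is to simplify its proof.

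Section 2 defines the criterion. Section 3 gives the assumptions, compares the argument with earlier ones and states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 The entropy criterion

### 2.1 Entropy of the symmetrized residuals

Let $e_i(\theta)=Y_i-\theta$. A residual with a random sign has density
$$f^s_\theta(u)=\tfrac12\left[f(u+\theta-\bar\theta)+f(u-\theta+\bar\theta)\right],$$
whose entropy is
$$H(\theta)=-\int f^s_\theta(u)\log f^s_\theta(u)\,du .$$
Under conditions Fa and Fb below, $H$ is continuous and $\bar\theta$ is its only minimizer. This is known from [18] and is checked again in Appendix A.

### 2.2 A kernel estimate of this entropy

Given a kernel $K$ and a bandwidth $h_n$, set
$$k^\theta_{n,i}(u)=\frac1{(n-1)h_n}\sum_{j\ne i}K\Big(\frac{u-e_j(\theta)}{h_n}\Big),\qquad \hat f^\theta_{n,i}(u)=\tfrac12\left[k^\theta_{n,i}(u)+k^\theta_{n,i}(-u)\right].$$
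Let $U:\mathbb R\to[0,1]$ be a $C^2$ function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put $U_n(z)=U(|z|/A_n-1)$ with $A_n>0$. Thus $U_n(z)=1$ for $|z|\le A_n$ and $U_n(z)=0$ for $|z|\ge2A_n$. The criterion of [18, eq. (13)] is
$$\hat H_n(\theta)=-\frac1n\sum_{i=1}^nU_n[e_i(\theta)]\,\log\hat f^\theta_{n,i}[e_i(\theta)],\tag{2}$$
where a term of weight zero counts as zero. We write $\hat\theta^n$ for any minimizer of (2) on $\Theta$.

## 3 Convergence of the criterion

### 3.1 Assumptions

Conditions Fc and Kb are used only for second derivatives.

**Conditions F**

- **Fa** $f$ is even and positive, and $f$ and $f'$ are bounded.
- **Fb** $\int f|\log f|<\infty$.
- **Fc** $f''$ and $f'''$ are bounded. For $r=1,2$, the function $|f^{(r)}|$ is nonincreasing on a half-line $(C,\infty)$, and $\int f^{(r)}(y-2L)^2/f(y)\,dy<\infty$.

**Conditions K**

- **Ka** $K$ is a continuous probability density of bounded variation, and $\int|u|K(u)\,du<\infty$.
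- **Kb** $K$ is $C^2$, and $K'$ and $K''$ have bounded variation.

**Condition T$(\alpha,\beta)$**

- The bandwidth is $h_n=n^{-\alpha}\delta_n$, where $\delta_n\to0$ and $n^\gamma\delta_n\to\infty$ for all $\gamma>0$.
- $A_n\to\infty$ and, for large $n$, $f(y)\ge n^{-\beta}$ whenever $|y|<3A_n$.

These follow from the assumptions of [18], as we now check.

*Density.* Fa is condition F0 of [18], Fb is F1 with $a=0$, and Fc is part of F2, F2′ and F5.

*Kernel.* The kernels of [18] are probability densities, as in [13]. (If a symmetric kernel took negative values, (2) would be undefined with positive probability.) They satisfy Ka and Kb by K2 and K3. The variation of $K$ itself is finite because $K$ and $K''$ are integrable and $K'(x)=K(x+1)-K(x)-\int_0^1(1-s)K''(x+s)\,ds$.

*Tuning.* In [18], $A_n$ is defined by $B(3A_n)=n^\beta$, where $B$ is increasing and $B(u)\ge\sup_{|y|<u}1/f(y)$. This gives the second part of T$(\alpha,\beta)$, with $\beta=\alpha$ in Theorem 1 there and $\beta=\alpha/3$ in Theorem 2. The former writes $\delta_n^2$ for $\delta_n$, which describes the same class of sequences.

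### 3.2 Two steps towards consistency, and earlier work

The proof in [18], the only one we know of, splits $\hat H_n-H$ into three errors.

- The smoothing error is handled by a deviation bound quoted from Dmitriev and Tarasenko [5]. It makes the uniform error of the kernel estimate smaller than the least retained value $n^{-\alpha}$ of $f$.
- The truncation error is handled by a monotonicity assumption on the tails.
- The sampling error is handled by a Lipschitz bound in $\theta$ and Newey's uniform law of large numbers [9].

For entropy estimates without a parameter, Bouzebda and Elhattab [2] likewise rely on a uniform rate for the kernel estimate.

We proceed in two steps instead.

**A) Domination.** The argument of the $i$-th logarithm in (2) is the average of two nonnegative numbers. One of them is the kernel estimate at $Y_i$ itself, which does not depend on $\theta$. A one-sided bound at the data points therefore dominates the $i$-th term by a constant plus $|\log f(\varepsilon_i)|$, for every $\theta$.

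**B) Passage to the limit.** After sorting the sample, (2) is an integral over $(0,1)$. Its integrand converges at each point, uniformly in $\theta$, as soon as the kernel estimate is uniformly consistent. One application of Fatou's lemma then removes all three errors.

Apart from the strong law of large numbers and the Borel–Cantelli and Fatou lemmas, we quote only the Dvoretzky–Kiefer–Wolfowitz inequality [6, 7]. It states that the empirical distribution function $F_n$ of $n$ i.i.d. variables with distribution function $F$ satisfies
$$P(\|F_n-F\|>s)\le2e^{-2ns^2},\qquad s>0.\tag{3}$$
The kernel bound that (3) yields would carry the argument of [18] only as far as $\alpha<1/4$. Step A is what makes it sufficient.

The individual tools are classical. The integration by parts in Lemma 1(a) is that of Nadaraya [8] and Schuster [13], and Lemma 1(b) uses Chernoff's method [3]. Lemma 2 combines Skorokhod's quantile representation [15] with Pratt's form of dominated convergence [10]; see [12, 14] for general results of this kind. Bounding a mixture below by one component is familiar in likelihood theory, see e.g. [17]. Devroye and Györfi [4] use domination for the nearest-neighbour entropy estimate. Our contribution is to observe that step A applies to (2) and reduces the theorem to these tools.

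### 3.3 Main results

The first result contains Theorem 1 of [18], which asserts convergence in probability for $\alpha<1/3$.

**Theorem 1.** *In model (1), assume Fa, Fb, Ka and T$(\alpha,\alpha)$ with $0<\alpha<1/2$. Then, almost surely,*
$$\sup_{\theta\in\Theta}|\hat H_n(\theta)-H(\theta)|\to0\qquad\text{and}\qquad\hat\theta^n\to\bar\theta .$$

The second contains Theorem 2 of [18], which asserts convergence in probability for $\alpha<1/7$. Note that $1/7<3/20$.

**Theorem 2.** *In model (1), assume Fa–Fc, Ka, Kb and T$(\alpha,\alpha/3)$ with $0<\alpha<3/20$. Then $H$ is twice differentiable and, almost surely, so is $\hat H_n$ for large $n$, with*
$$\sup_{\theta\in\Theta}|\partial^2\hat H_n(\theta)-\partial^2H(\theta)|\to0 .$$

Both are proved in Appendix C. Since T$(\alpha,\alpha/3)$ implies T$(\alpha,\alpha)$, the two conclusions hold together under the hypotheses of Theorem 2.

## 4 Conclusion and extensions

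Consistency of the estimator needs only uniform consistency of the kernel estimate and a lower bound on it at the observations. In particular, the monotone tails and finite Fisher information assumed in Theorem 1 of [18] can be dropped.

Step A uses the fact that differences of residuals do not depend on $\theta$. This fails in general regression models, which we do not treat. Nor do we address the adaptivity of $\hat\theta^n$, left open in [18].

## Appendix

### Appendix A: a convenient form of the criterion

By translation we take $\bar\theta=0$. Then $\Theta\subset(-L,L)$, and the $Y_i$ have density $f$ and a continuous, strictly increasing distribution function $F$. Write $h=h_n$, $K_h(x)=K(x/h)/h$ and
$$g_{n,i}(x)=\frac1{n-1}\sum_{j\ne i}K_h(x-Y_j).$$
Define
$$p_{n,i}(\theta)=\tfrac12\left[g_{n,i}(Y_i)+g_{n,i}(2\theta-Y_i)\right],\qquad \phi_{n,i}(\theta)=-U_n(Y_i-\theta)\log p_{n,i}(\theta),$$
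$$p(y,\theta)=\tfrac12\left[f(y)+f(2\theta-y)\right],\qquad \phi(y,\theta)=-\log p(y,\theta).$$
Clearly
$$f(y)/2\le p(y,\theta)\le\|f\|,\tag{4}$$
so $\int\sup_\theta|\phi(y,\theta)|f(y)\,dy<\infty$ by Fb. We have $k^\theta_{n,i}(u)=g_{n,i}(u+\theta)$, and $f^s_\theta(u)=p(u+\theta,\theta)$ is even in $u$. Hence
$$\hat H_n(\theta)=\frac1n\sum_{i=1}^n\phi_{n,i}(\theta),\qquad H(\theta)=\int\phi(y,\theta)f(y)\,dy.\tag{5}$$

Thus $H$ is continuous, by dominated convergence. Moreover $H(\theta)-H(0)$ is the Kullback–Leibler divergence between the densities $f$ and $p(\cdot,\theta)$. It vanishes only if $f(y)=f(y-2\theta)$ for all $y$. No density is periodic, so $H(\theta)>H(0)$ for $\theta\ne0$.

### Appendix B: two elementary lemmas

**Lemma 1.** *Assume Fa and Ka, and let $h=n^{-\alpha}\delta_n$ be as in condition T, with $0<\alpha<1/2$. Almost surely:*

*(a) for $r=0$, and also for $r=1,2$ under Fc and Kb,*
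$$\max_{i\le n}\|g^{(r)}_{n,i}-f^{(r)}\|=O\Big(h+h^{-r-1}\sqrt{(\log n)/n}\Big);$$

*(b) for all large $n$, $g_{n,i}(Y_i)\ge f(Y_i)/4$ for every $i\le n$ such that $f(Y_i)\ge n^{-\alpha}$.*

**Proof.** (a) The bias satisfies
$$\|K_h*f^{(r)}-f^{(r)}\|\le h\,\|f^{(r+1)}\|\int|u|K(u)\,du.\tag{6}$$
Let $F_{n,i}$ be the empirical distribution function without $Y_i$, so that $\|F_{n,i}-F_n\|\le1/n$. Integration by parts gives
$$\big|g^{(r)}_{n,i}(x)-K_h*f^{(r)}(x)\big|=\Big|\int K_h^{(r)}(x-y)\,d(F_{n,i}-F)(y)\Big|\le\frac{V(K^{(r)})}{h^{r+1}}\Big(\|F_n-F\|+\frac1n\Big).$$
By (3) and Borel–Cantelli, $\|F_n-F\|\le\sqrt{(\log n)/n}$ for all large $n$, almost surely.

(b) Condition on $Y_i=y$, where $f(y)\ge n^{-\alpha}$. Then $S=(n-1)h\,g_{n,i}(y)/\|K\|$ is a sum of independent variables with values in $[0,1]$. Since $h=o(n^{-\alpha})$, (6) shows that for large $n$, uniformly in such $y$,
$$\mu:=\mathrm ES\ge\frac{(n-1)h\,f(y)}{2\|K\|}\ge\frac{(n-1)h\,n^{-\alpha}}{2\|K\|}=:\mu_n .$$
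By convexity, $e^{-w}\le1-5w/8$ on $[0,1]$, so $\mathrm Ee^{-S}\le e^{-5\mu/8}$. Hence
$$P\big(g_{n,i}(y)<f(y)/4\big)\le P(S<\mu/2)\le e^{\mu/2}\,\mathrm Ee^{-S}\le e^{-\mu_n/8}.$$
As $\alpha<1/2$, $\mu_n$ eventually exceeds a positive power of $n$. So $\sum_nne^{-\mu_n/8}<\infty$, and Borel–Cantelli applies. ∎

**Lemma 2.** *Assume Fa. Let $G\ge0$ be continuous with $\int Gf<\infty$, and let $\psi$ be continuous on $\mathbb R\times\Theta$ with $|\psi(y,\theta)|\le G(y)$. On almost every sample path, any functions $\psi_{n,i}$ on $\Theta$ such that*

*(i) for large $n$, $|\psi_{n,i}(\theta)|\le G(Y_i)$ for all $i\le n$ and $\theta\in\Theta$,*

*(ii) $\sup_\theta|\psi_{n,i_n}(\theta)-\psi(y,\theta)|\to0$ whenever $i_n\le n$ and $Y_{i_n}\to y\in\mathbb R$,*

*satisfy*
$$\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\psi_{n,i}(\theta)-\int\psi(y,\theta)f(y)\,dy\Big|\to0 .$$

**Proof.** Almost surely the $Y_i$ are distinct, $\|F_n-F\|\to0$ and $n^{-1}\sum_iG(Y_i)\to\int Gf$. Fix such a path.

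For $t\in(0,1)$, let $i_n(t)$ be the index of the $\lceil nt\rceil$-th smallest of $Y_1,\dots,Y_n$, and let $y(t)=F^{-1}(t)$. Since $F_n(Y_{i_n(t)})=\lceil nt\rceil/n\to t$, we have $Y_{i_n(t)}\to y(t)$. When $t$ is uniform, $i_n(t)$ is uniform on $\{1,\dots,n\}$ and $y(t)$ has density $f$. The supremum in the conclusion is therefore at most $\int_0^1D_n(t)\,dt$, where
$$D_n(t)=\sup_\theta\big|\psi_{n,i_n(t)}(\theta)-\psi(y(t),\theta)\big|$$
is piecewise lower semicontinuous, hence measurable.

The functions $G(Y_{i_n(t)})+G(y(t))-D_n(t)$ are eventually nonnegative by (i), and converge to $2G(y(t))$ by (ii). Fatou's lemma gives
$$2\int Gf\le2\int Gf-\limsup_n\int_0^1D_n(t)\,dt,$$
so $\int_0^1D_n\to0$. ∎

### Appendix C: proofs of the two theorems

**Proof of Theorem 1.** By Lemma 1(a), $\max_i\|g_{n,i}-f\|\to0$ almost surely. In view of (5), we apply Lemma 2 to $\phi_{n,i}$ and $\phi$.

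*a) Domination.* Let $n$ be large, so that in particular $A_n>L$. If $|Y_i|\ge3A_n$, then $\phi_{n,i}$ vanishes on $(-L,L)$. Otherwise $f(Y_i)\ge n^{-\alpha}$. Since $g_{n,i}\ge0$, Lemma 1 then gives, for every $\theta$,
$$f(Y_i)/8\le\tfrac12g_{n,i}(Y_i)\le p_{n,i}(\theta)\le\|f\|+1.\tag{7}$$
By (4) and (7), $G=|\log f|+\log(8\|f\|+8)$ dominates both $\phi$ and the $\phi_{n,i}$, and $\int Gf<\infty$ by Fb.

*b) Convergence.* Let $Y_{i_n}\to y$. For large $n$, $U_n(Y_{i_n}-\theta)=1$ on $(-L,L)$. Also
$$\sup_\theta|p_{n,i_n}(\theta)-p(y,\theta)|\le\|g_{n,i_n}-f\|+\|f'\|\,|Y_{i_n}-y|\to0.$$
As $p(y,\theta)\ge f(y)/2>0$, the logarithms converge uniformly too, which is (ii).

Lemma 2 now gives $\sup_\Theta|\hat H_n-H|\to0$ almost surely. By (7), $\hat H_n$ is continuous for large $n$, so $\hat\theta^n$ exists. Every limit point of $(\hat\theta^n)$ minimizes the continuous function $H$, and so equals $\bar\theta$. ∎

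**Proof of Theorem 2.** We apply Lemma 2 to $\partial^2\phi_{n,i}$ and $\partial^2\phi$. The bound (7) still holds for $|Y_i|<3A_n$. Since $\alpha<3/20$ means $3\alpha-1/2<-\alpha/3$, Lemma 1(a) gives, almost surely,
$$\max_{r\le2}\,\max_{i\le n}\|g^{(r)}_{n,i}-f^{(r)}\|=o(n^{-\alpha/3}).\tag{8}$$

*a) Domination.* Put
$$m(y)=\max_{r=1,2}\,\max_{|z|\le2L}|f^{(r)}(y+z)|.$$
This function is continuous and even, and equals $\max_{r=1,2}|f^{(r)}(y-2L)|$ for $y>C+2L$. Hence $\int m^2/f<\infty$ by Fc.

Let $n$ be large. As before, only indices with $|Y_i|<3A_n$ matter, and for these $f(Y_i)\ge n^{-\alpha/3}$. For $r=1,2$ we have $\partial^rp_{n,i}(\theta)=2^{r-1}g^{(r)}_{n,i}(2\theta-Y_i)$. So (7) and (8) yield
$$\frac{|\partial^rp_{n,i}(\theta)|}{p_{n,i}(\theta)}\le16\Big(1+\frac{m(Y_i)}{f(Y_i)}\Big),\qquad|\theta|<L.$$
Now $\partial\log p=\partial p/p$ and $\partial^2\log p=\partial^2p/p-(\partial p/p)^2$, while $U_n$, $U_n'$ and $U_n''$ are bounded uniformly in $n$. Leibniz's rule therefore gives $|\partial^2\phi_{n,i}(\theta)|\le G(Y_i)$, where
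$$G=c\,\big(1+|\log f|+m^2/f^2\big)$$
for a nonrandom constant $c$, and $\int Gf<\infty$.

With (4) in place of (7), the same computation bounds $|\partial\phi(y,\theta)|$ and $|\partial^2\phi(y,\theta)|$ by $G(y)$. We may thus differentiate under the integral in (5), obtaining $\partial^2H(\theta)=\int\partial^2\phi(y,\theta)f(y)\,dy$.

*b) Convergence.* Let $Y_{i_n}\to y$. The weight is again $1$ on $(-L,L)$ for large $n$. The functions $f$, $f'$ and $f''$ are bounded and Lipschitz, so (8) gives $\partial^rp_{n,i_n}\to\partial^rp(y,\cdot)$ uniformly for $r=0,1,2$. Since $p(y,\cdot)\ge f(y)/2>0$, the formula for $\partial^2\log p$ gives (ii). Lemma 2 completes the proof. ∎
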